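# The minimax rate for the spatial effect in a varying-coefficient autoregressive model with sorted groups

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax lower bound; Peer effects; Semiparametric varying coefficient; Sorting; Spatial autoregression; U-statistic

## Abstract

The spatial effect in a semiparametric varying-coefficient spatial autoregressive model is studied when neighbors are sorted on their covariates in an unknown way. The data are $n$ independent, identically distributed groups of fixed size, with uncorrelated errors and known weights that satisfy a sign condition. The coefficient functions have Hölder smoothness $s<1$ in $d$ variables, and the regressors they multiply point in finitely many directions. Under moment and density bounds, the minimax rate in probability is determined up to constants for every bound on the mutual information between the covariates of group members. For $s<d/4$, the rate is $(n^3\log n)^{-s/(2s+d)}$ under unrestricted sorting and $n^{-3s/(2s+d)}(\log n)^{-1/2}$ under a fixed positive bound. It is $n^{-1/2}$ exactly when the bound is $O(n^{4s/d-1})$. The lower bound holds with Gaussian errors and strong instruments. An estimator that uses $s$ and the information bound attains it.

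## 1. Introduction

Varying-coefficient spatial autoregressive models let covariate effects change with an index variable while each response depends on the responses of its neighbors. Neighbors are seldom matched at random. If they are sorted on the index, the part of the coefficient functions that a nonparametric fit misses can be correlated across neighbors, and it then resembles a spatial effect. Sorting on unobserved traits is known to threaten identification (Manski, 1993; Shalizi and Thomas, 2011). Here the trait is observed, and the question is how much precision is lost.

Root-$n$ estimators for semiparametric spatial autoregressions were developed by Su and Jin (2010), Su (2012), Zhang (2013) and Malikov and Sun (2017). Our starting point is the series-based two-stage least squares estimator of Sun, Zhang and Huang (2019). Their Condition A.5 requires that $K$ series terms approximate the coefficient functions and several conditional expectations with error $O(K^{-\delta})$. For splines, their Theorem 2 needs $\delta>1/2$. One of these expectations involves the neighbors' responses given a unit's own index, so the condition implicitly restricts sorting. We determine what can be achieved when only the coefficient functions are smooth.

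Slow rates for spatial effects have been studied by Lee (2004), Hayes and Levin (2024) and Wang and Jadbabaie (2025), where the cause is a growing number of neighbors. The closest minimax results concern the error variance in nonparametric regression. For smoothness $s\le 1$ and dimension $d>4s$, the rate is $n^{-2s/d}$ on a regular grid (Wang et al., 2008; Cai et al., 2009). It is $n^{-4s/(4s+d)}$ under a random design (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). The case $s>1$ is treated by Aronow and Lopatto (2026) and Dobriban et al. (2026). These results involve one design point per observation. A spatial effect involves pairs of design points with an unknown joint law, and we know of no exact rate for it in the low-smoothness range.

For member $a=1,\dots,m$ of group $i=1,\dots,n$, let

$$y_{ia}=\lambda\sum_{b=1}^m w_{ab}y_{ib}+z_{ia}^T\beta+x_{ia}^T\alpha(u_{ia})+\varepsilon_{ia}, \tag{1}$$

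where $u_{ia}\in[0,1]^d$, $x_{ia}\in\mathbb R^p$, $z_{ia}\in\mathbb R^q$ and $W=(w_{ab})$ is known. With $d=1$ this is the model of Sun, Zhang and Huang (2019) with weight matrix $I_n\otimes W$, the structure used in their simulations. We omit $i$ for a generic group and write $v_a=(u_a,x_a,z_a)$ and $v=(v_1,\dots,v_m)$. Sorting is measured by the Kullback–Leibler divergence

$$\mathcal I=\mathrm{KL}(P_v\,\|\,P_{v_1}\otimes\cdots\otimes P_{v_m}).$$

This is zero under independent assignment, and it is the usual mutual information when $m=2$.

Suppose that $\mathcal I\le\kappa$, where $\kappa\in[0,\infty]$ may depend on $n$, and that $\alpha$ has smoothness $s\in(0,1)$. Put $\gamma=s/d$, $N=n^{1-4\gamma}$ and

$$\Theta=1+N\min\{\kappa,\log(e+N)\},\qquad r_n^2=\frac{\Theta^{1/(1+2\gamma)}}{n\log(e\Theta)}. \tag{2}$$

We show that $r_n$ is the minimax rate in probability for $\lambda$ under Condition A of Section 3. That condition includes uncorrelated errors, a sign restriction on the weights, and finitely many directions for $x_a$. For $s<d/4$ and fixed $\kappa>0$, the exponent is $3s/(2s+d)$, which lies strictly between the two exponents for variance estimation. Thus the spatial effect is polynomially harder to estimate than a variance under random design, even with one neighbor per unit and a strong instrument.

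Section 2 constructs the estimator. Section 3 gives the conditions and the matching bounds. Section 4 works through an example, and Section 5 concludes. Proofs are in the Appendix.

## 2. Multiscale difference-based estimation

Let $B=2^d$, and let $\ell$ be the smallest integer $\ell\ge1$ with $B^{\ell(1+2\gamma)}\ge\Theta$. For $j=0,\dots,\ell$, partition $[0,1]^d$ into cubes of side $2^{-j}/\lceil n^{1/d}\rceil$. A *level-$j$ cell* specifies one such cube for $u$ and one value of $x/\|x\|$. Let $\chi_{aj}(i,k)$ indicate that the $a$th members of groups $i$ and $k$ lie in the same level-$j$ cell. Take five disjoint sets of groups $\mathcal F_0,\dots,\mathcal F_4$, each of size $n_0=\lfloor n/5\rfloor$.

### 2.1. Estimation of the constant coefficients

For trial values $\vartheta$ of $\lambda$ and $\beta'$ of $\beta$, define

$$R_{ia}(\vartheta,\beta')=\{y_{ia}-\vartheta(Wy_i)_a-z_{ia}^T\beta'\}/\|x_{ia}\|.$$

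Differencing within a cell nearly removes $\alpha$. In the spirit of the pairwise difference method of Zhang (2013), let $\hat\beta(\vartheta)$ minimize

$$\sum_{i\in\mathcal F_3}\sum_{k\in\mathcal F_4}\chi_{1\ell}(i,k)\{R_{i1}(\vartheta,\beta')-R_{k1}(\vartheta,\beta')\}^2 \tag{3}$$

over $\beta'$. The minimizer is affine in $\vartheta$. Write $\hat R_{ia}(\vartheta)=R_{ia}(\vartheta,\hat\beta(\vartheta))$.

### 2.2. Estimation of the spatial effect

We use the quadratic moment $E(\varepsilon_1\varepsilon_2\mid v)=0$, as in Lee (2007) and Lin and Lee (2010). Members 1 and 2 are differenced against two separate samples, as in the double cross-fitting of Newey and Robins (2018). The bias is a product of two matching errors, so a fine match for one member can compensate for a coarse match for the other. We therefore use the weight

$$K(i,k,k')=\sum_{j=0}^{\ell}\chi_{1j}(i,k)\,\chi_{2,\ell-j}(i,k') \tag{4}$$

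in the estimating function

$$\Psi(\vartheta)=\sum_{i\in\mathcal F_0}\sum_{k\in\mathcal F_1}\sum_{k'\in\mathcal F_2}K(i,k,k')\{\hat R_{i1}(\vartheta)-\hat R_{k1}(\vartheta)\}\{\hat R_{i2}(\vartheta)-\hat R_{k'2}(\vartheta)\}.$$

A related hyperbolic truncation of third-order U-statistics appears in Robins et al. (2008, 2017).

The polynomial $\Psi$ has degree at most two, so it has at most one root with negative slope. That root is our estimator $\hat\lambda$; compare the root estimators of Jin and Lee (2012). If there is no such root, or if the minimizer of (3) is not unique, set $\hat\lambda=0$.

## 3. Asymptotic results

Fix integers $m\ge2$ and $p,q,d\ge1$, a number $s\in(0,1)$, and a constant $L\ge4\max(m,q^2)$. Fix also $W$, a nonempty finite set $\mathcal E$ of unit vectors in $\mathbb R^p$, and a compact interval $\Lambda$ containing $[0,\lambda_1]$ for some $\lambda_1>0$.

**Condition A.**

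- **A.1** $W$ has zero diagonal and $\lambda\in\Lambda$. For every $\vartheta\in\Lambda$, the matrix $G(\vartheta)=W(I-\vartheta W)^{-1}$ exists, and $G_{12}(\vartheta)$ and $G_{21}(\vartheta)$ are nonnegative with a positive sum.
- **A.2** The groups are independent and identically distributed. Also $E(\varepsilon\mid v)=0$, the matrix $E(\varepsilon\varepsilon^T\mid v)$ is diagonal with diagonal entries at least $1/L$, and $E(\varepsilon_a^4\mid v)\le L$.
- **A.3** Each $u_a$ has a density bounded by $L$. Also $1/L\le\|x_a\|\le L$ and $x_a/\|x_a\|\in\mathcal E$.
- **A.4** $E(\|z_a\|^4\mid u_1,x_1,\dots,u_m,x_m)\le L$, $\mathrm{Cov}(z_1\mid u_1,x_1)\succeq I/L$ and $\|\beta\|\le L$.
- **A.5** $\|\alpha(u)\|\le L$ and $\|\alpha(u)-\alpha(u')\|\le L\|u-u'\|^s$ for all $u,u'$.
- **A.6** $\mathcal I\le\kappa$.

Let $\mathcal P(\kappa)$ be the class of models satisfying Condition A. The sign restriction in A.1 identifies the correct root of $\Psi$, and it is checked for standard weights in Section 4. Condition A.2 allows heteroskedasticity of unknown form. Condition A.3 covers the partially linear model, an intercept with categorical regressors, and a bounded scalar regressor that stays away from zero. No density or conditional expectation of the covariates is assumed smooth. When $\kappa=\infty$, the indices need not have a joint density.

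### 3.1. Upper bound

Let $\delta_j=(nB^j)^{-\gamma}$, which bounds the oscillation of $\alpha$ on a level-$j$ cube up to a constant. All orders below are uniform in $\kappa$ and over $\mathcal P(\kappa)$.

**Lemma 1.** *Under Condition A with $\gamma\le1/4$, $\hat\beta(\lambda)-\beta=O_p(\delta_\ell)$ and $d\hat\beta/d\vartheta=O_p(1)$.*

The next lemma shows that the biases of the terms in (4) partly cancel unless sorting is very strong. Write $\bar K=EK(i,k,k')$.

**Lemma 2.** *Assume Condition A. Let $\beta'$ be nonrandom with $\|\beta-\beta'\|\le C_0\delta_\ell$, and put $\mu_{ia}=\{x_{ia}^T\alpha(u_{ia})+z_{ia}^T(\beta-\beta')\}/\|x_{ia}\|$. Then, with $C$ depending on $C_0$,*

$$\big|E\{K(i,k,k')(\mu_{i1}-\mu_{k1})(\mu_{i2}-\mu_{k'2})\}\big|\le C\bar K\,\delta_0\delta_\ell\min(1,\kappa/\ell)^{1/2}.$$

**Theorem 1.** *For every $\epsilon>0$ there are $C$ and $n_1$ such that, for all $n\ge n_1$ and $\kappa\in[0,\infty]$,*

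$$\sup_{P\in\mathcal P(\kappa)}P(|\hat\lambda-\lambda|>Cr_n)\le\epsilon.$$

### 3.2. Lower bound

Let $\mathcal P_0(\kappa)\subset\mathcal P(\kappa)$ consist of the models with the following properties:

- $\varepsilon\sim N(0,I)$ is independent of $v$;
- every $x_a$ equals a fixed $x_0\in\mathcal E$, and $\beta=(1,0,\dots,0)^T$;
- given the indices, $(z_1,\dots,z_m)$ is Gaussian with covariance at least $I/2$.

In this subclass $\beta$ and the error law are known. The neighbors' $z$ has a unit coefficient and nondegenerate conditional variation, so it is a strong instrument.

**Theorem 2.** *There are $c>0$ and $n_1$ such that, for all $n\ge n_1$ and $\kappa\in[0,\infty]$,*

$$\inf_{\tilde\lambda}\sup_{P\in\mathcal P_0(\kappa)}P(|\tilde\lambda-\lambda|\ge cr_n)\ge1/3,$$

*where the infimum is over all estimators.*

The proof builds $\alpha$ from $O(\ell)$ random layers and sorts the group members on the value of each layer. The main layers change the covariance of two members by equal amounts with alternating signs. Within a group, the signed sum imitates a change in $\lambda$. Between two groups that are close in only one member, the contributions cancel in pairs except at the finest level. The alternating arrangement is that of Smolyak (1963), and the sorting density resembles the Riesz product of Temlyakov (1995).

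Moment matching is used as in Wang et al. (2008) and Shen et al. (2020). Squared partitions of unity, Hermite polynomials, and reweighting a prior to cancel a random normalizing constant all appear in Aronow and Lopatto (2026).

Substituting in (2) gives the following.

**Corollary 1.** *For $s<d/4$, the minimax rate in probability over $\mathcal P(\kappa)$ is:*

*(a) $(n^3\log n)^{-s/(2s+d)}$ if $\kappa=\infty$;*

*(b) $n^{-3s/(2s+d)}(\log n)^{-1/2}$ if $\kappa\in(0,\infty)$ is fixed;*

*(c) $n^{-1/2}$ if and only if $\kappa=O(n^{4s/d-1})$.*

*For $d/4\le s<1$, it is $n^{-1/2}$ for every $\kappa$.*

## 4. An example with group interactions

Take $w_{ab}=1/(m-1)$ for $a\ne b$. Sun, Zhang and Huang (2019) simulate the case $m=10$. The eigenvalues of $W$ are $1$ and $-1/(m-1)$, which gives

$$G_{12}(\lambda)=G_{21}(\lambda)=\frac1{(1-\lambda)(m-1+\lambda)}>0,\qquad|\lambda|<1.$$

Hence A.1 holds whenever $\Lambda\subset(-1,1)$. By the Neumann series, it also holds for any nonnegative row-normalized $W$ with zero diagonal and $w_{12}>0$ when $\Lambda\subset[0,1)$.

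Suppose the index is a location in the plane and $s=1/4$. Formula (2) gives these rates.

| Bound $\kappa$ on sorting | Minimax rate for $\lambda$ |
|---|---|
| $O(n^{-1/2})$ | $n^{-1/2}$ |
| $n^{-1/4}$ | $n^{-2/5}(\log n)^{-1/2}$ |
| Fixed and positive | $n^{-3/10}(\log n)^{-1/2}$ |
| At least $\log n$ | $n^{-3/10}(\log n)^{-1/10}$ |

A regression variance can be estimated at rate $n^{-1/3}$ under the same smoothness and a random design. For the spatial effect, any fixed allowance for sorting, however small, already produces the worst polynomial rate.

## 5. Concluding remarks

For grouped data under Condition A, formula (2) describes exactly how far a root-$n$ rate for the spatial effect can be extended without smoothness of the covariate law. It also gives the rate that replaces it, including the logarithms.

Several questions remain. The estimator uses $s$ and $\kappa$, and we have not studied adaptation or limit distributions. The upper bound does not cover regressors whose direction varies continuously, or a single large connected network. The lower bound gives the members' indices different supports, so it does not settle the problem restricted to exchangeable members. The case $1\le s<d/4$ is also not treated.

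## Appendix A. Proofs

Constants $C,c>0$ never depend on $n$, $\kappa$ or $P$. By definition, $B^\ell\asymp\Theta^{1/(1+2\gamma)}$ and $\ell\asymp\log(e\Theta)$. Moreover $\min(\kappa,\ell)\asymp\min\{\kappa,\log(e+N)\}$. Indeed, both sides equal $\kappa$ if $\kappa\le1$, and $\ell\asymp\log(e+N)$ otherwise. Since $\delta_0^2\delta_\ell^2=NB^{-2\gamma\ell}/n$, it follows that

$$r_n^2\asymp\frac{B^\ell}{n\ell},\qquad\delta_0\delta_\ell\min(1,\kappa/\ell)^{1/2}\asymp r_n(1-1/\Theta)^{1/2}. \tag{5}$$

If $\gamma\le1/4$, then $\Theta\le Cn^{1-2\gamma}$, and so

$$B^\ell/n\le C\delta_\ell^2\to0,\qquad\ell\le C\log n. \tag{6}$$

Let $p_{aj}=p_{aj}(v_a)$ be the probability, under the law of $v_a$, of the level-$j$ cell containing $v_a$. The density of $u_a$ is bounded and there are at most $CnB^j$ cells. Therefore

$$p_{aj}\le C/(nB^j),\qquad P\{p_{aj}<c/(nB^j)\}\le1/4. \tag{7}$$

Whatever the joint law of $(v_1,v_2)$, this gives $E\chi_{1\ell}\asymp1/(nB^\ell)$ and

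$$\bar K=\sum_jE(p_{1j}p_{2,\ell-j})\asymp\ell/(n^2B^\ell).$$

We also need a variance bound. Put $\Upsilon_i=1+\|\varepsilon_i\|^2+\sum_a\|z_{ia}\|^2$. Its second moment given the group's $u$'s and $x$'s is bounded. Let $\mathsf U$ be the average of $w\psi$ over all tuples that take one group from each of two or three folds. Here $w\ge0$ depends only on the $u$'s and $x$'s, and $|\psi|\le C\prod\Upsilon_i$, with the product over the tuple. Classifying pairs of tuples by the set $\mathcal A$ of groups that they share gives

$$\mathrm{Var}(\mathsf U)\le C\sum_{\mathcal A\ne\emptyset}n^{-|\mathcal A|}E\{E(w\mid\mathcal A)^2\}. \tag{8}$$

### Proof of Lemma 1

Divide the normal equations of (3) by $n_0^2E\chi_{1\ell}$. By (7) and (8), every entry has variance $O(B^\ell/n)$. This is $O(\delta_\ell^2)$ by (6).

The expected Gram matrix is twice a weighted average of the within-cell covariance matrices of $z_1/\|x_1\|$, so it is at least $2L^{-3}I$. The expected score at $(\lambda,\beta)$ is $O(\delta_\ell)$ by A.2–A.5. The expected derivative of the score in $\vartheta$ is $O(1)$. Chebyshev's inequality gives both assertions. ∎

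### Proof of Lemma 2

Let $E_j\mu_a$ be the conditional mean of $\mu_a$ given its level-$j$ cell, and put $f_{aj}=p_{aj}(\mu_a-E_j\mu_a)$. Integrating out groups $k$ and $k'$ shows that the expectation in the lemma equals $E\Phi$, where

$$\Phi=\sum_{j=0}^\ell f_{1j}f_{2,\ell-j}.$$

Put $\eta=\delta_0\delta_\ell/(n^2B^\ell)$. We must show that $|E\Phi|\le C\eta\min\{\ell,(\ell\kappa)^{1/2}\}$. Let $P^*$ be the product of the laws of $v_1$ and $v_2$. The divergence of their joint law from $P^*$ is at most $\kappa$.

Let $\Phi_0$ denote $\Phi$ for $\beta'=\beta$. In that case $|f_{aj}|\le C\delta_j/(nB^j)$, so $|\Phi_0|\le C\ell\eta$. Put $X_r=E_{r+1}\mu_1-E_r\mu_1$ for $r<\ell$, and $X_\ell=\mu_1-E_\ell\mu_1$. Then

$$\Phi_0=\sum_{r=0}^\ell X_r\sum_{j\le r}p_{1j}f_{2,\ell-j}.$$

Under $P^*$ and given $v_2$, the summands are martingale differences, because the cells are nested. The $r$th is bounded by

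$$C\delta_r\sum_{j\le r}\delta_{\ell-j}/(n^2B^\ell)\le C\eta.$$

The entropy inequality and Hoeffding's lemma (see Boucheron et al., 2013) give, for all real $t$,

$$tE\Phi_0\le\kappa+\log E^*e^{t\Phi_0}\le\kappa+Ct^2\ell\eta^2.$$

Hence $|E\Phi_0|\le C\eta(\ell\kappa)^{1/2}$.

The remainder $\Phi_1=\Phi-\Phi_0$ has mean zero under $P^*$. By A.4, its $L_2$ norm under either law is at most

$$C(n^2B^\ell)^{-1}\sum_j(\delta_\ell\delta_j+\delta_\ell^2)\le C\eta,$$

where we used $\ell\delta_\ell\le C\delta_0$. The squared Hellinger distance between the two laws is at most $\min(2,\kappa)$. The Cauchy–Schwarz inequality therefore gives $|E\Phi_1|\le C\eta\min(1,\kappa)^{1/2}$. ∎

### Proof of Theorem 1

If $\gamma\ge1/4$, then $\ell=1$ and $r_n\asymp n^{-1/2}$. The Hölder classes are nested up to a change of $L$, so we may assume $\gamma\le1/4$.

Condition on $\mathcal F_3$ and $\mathcal F_4$. By Lemma 1, for a large $C_0$ and outside an event of small probability, $\|\hat\beta(\lambda)-\beta\|\le C_0\delta_\ell$ and $\|d\hat\beta/d\vartheta\|\le C_0$. Take $\beta'=\hat\beta(\lambda)$ and $G=G(\lambda)$. The reduced form of (1) gives

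$$\hat R_{ia}(\vartheta)=\mu_{ia}+\frac{\varepsilon_{ia}}{\|x_{ia}\|}-(\vartheta-\lambda)\Big\{\nu_{ia}+\frac{(G\varepsilon_i)_a}{\|x_{ia}\|}\Big\},$$

where $\nu_{ia}$ is a function of $v_i$ bounded by $C(1+\sum_b\|z_{ib}\|)$. Write

$$\Psi(\vartheta)/(n_0^3\bar K)=A_0-(\vartheta-\lambda)A_1+(\vartheta-\lambda)^2A_2.$$

By A.2, Lemma 2 and (5), $EA_0=O(r_n)$. The moment bounds give $EA_2=O(1)$. If $K>0$, both matched pairs share level-0 cells. Thus

$$EA_1=\bar K^{-1}E\Big\{K\,\frac{G_{21}\varepsilon_{i1}^2+G_{12}\varepsilon_{i2}^2}{\|x_{i1}\|\|x_{i2}\|}\Big\}+O(\delta_0)\ge c$$

for large $n$, by A.1 and the compactness of $\Lambda$.

We bound the variances by (8) with $w=K$, using (7) in three cases.

- If $|\mathcal A|=1$, then $E(K\mid\mathcal A)\le C\bar K$.
- If $|\mathcal A|=2$, the conditional expectation of the $j$th term in (4) has mean at most $C/(n^2B^\ell)$. It is also bounded by $C/(nB^{\min(j,\ell-j)})$. Summing the resulting $L_2$ norms gives $E\{E(K\mid\mathcal A)^2\}\le C/(n^3B^\ell)$.
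- If $|\mathcal A|=3$, then $EK^2\le Cn^{-2}\sum_{j,j'}B^{-\ell-|j-j'|}\le C\bar K$.

Each of $A_0,A_1,A_2$ therefore has variance at most

$$C\Big\{\frac1n+\frac{B^\ell}{n\ell^2}+\frac{B^\ell}{n\ell}\Big\}\le Cr_n^2.$$

Since $r_n\to0$, with probability tending to one $A_1\ge c/2$ and $A_1^2>4A_0A_2$. The root with negative slope then exists, and

$$\hat\lambda-\lambda=\frac{2A_0}{A_1+(A_1^2-4A_0A_2)^{1/2}}=O_p(r_n).\qquad∎$$

### Proof of Theorem 2

Suppose first that $\Theta\le3$, so that $r_n\asymp n^{-1/2}$. Take $\alpha=0$, independent uniform indices and independent standard normal $z$'s. The divergence between the sample laws at $\lambda=0$ and $\lambda=\Delta$ is $O(n\Delta^2)$. Pinsker's inequality with $\Delta=cn^{-1/2}$ proves the claim.

From now on $\Theta>3$, so $\gamma<1/4$ and $\kappa>0$. We choose a small $\rho_0$, a large $A$, a small $\eta$ and a small $c_1$, in that order. Put

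$$h_j=\frac{2^{-j}}{\lceil(An)^{1/d}\rceil},\qquad\sigma_j=\eta h_j^s,\qquad\tau=\sigma_\ell/\ell,$$

$$\rho=\rho_0\min(1,\kappa/\ell)^{1/2},\qquad\theta=c_1\sigma_0\sigma_\ell,\qquad\Delta=\rho\theta.$$

By (5), $\Delta\asymp c_1r_n$. We construct two nearly indistinguishable mixtures, with $\lambda=0$ and $\lambda=\Delta$. Each member's index ranges over its own copy of $[0,1]^d$. The copies are placed in a single cube at the end of Step 3.

**Step 1. Layers and random fields.** A layer $t$ has levels $(j_{t1},\dots,j_{tm})\in\{0,\dots,\ell\}^m$. There are three kinds.

- For each pair $a<b$ and each $(j,j')$ with $j+j'\in\{\ell-1,\ell\}$, there is a *chain layer* with $j_{ta}=j$, $j_{tb}=j'$ and all other levels $\ell$. Its sign is $+1$ if $j+j'=\ell$ and $-1$ otherwise. Members $a$ and $b$ are *active* in it.
- For each $a$ and each $j<\ell$, there is a *correction layer* with $j_{ta}=j$ and all other levels $\ell$.
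- There is one *terminal layer*, with all levels $\ell$.

The signs in the chain of a pair sum to one. For an active member $a$ and $j<\ell$, exactly two layers of that chain have $j_{ta}=j$, and their signs are opposite. For $a\ne b$ and $j,j'\le\ell$,

$$\#\{t:j_{ta}\le j\}\le C(j+1),\qquad\#\{t:j_{ta}\le j,\ j_{tb}\le j'\}\le C(j+j'-\ell+2)_+. \tag{9}$$

The second bound follows from the first if $j$ or $j'$ equals $\ell$. Otherwise only the chain of $\{a,b\}$ contributes to it.

Let $Q=\lceil1/\gamma\rceil$. Fix a finitely supported law whose first $2Q$ moments are those of $N(0,1)$, for example a Gauss–Hermite quadrature law. Put $\phi(w)=\prod_{r=1}^d\cos(\pi w_r/2)1\{|w_r|\le1\}$. A *level-$j$ field* is

$$u\mapsto\sum_{k\in\{0,\dots,1/h_j\}^d}\omega_k\,\phi(u/h_j-k),$$

with independent coefficients $\omega_k$ from the fixed law.

Such a field is bounded by $C$ and has Lipschitz constant at most $C/h_j$. The squared weights sum to one, so each value has standard normal moments up to order $2Q$. Its covariance function $\psi_j(u,u')$ lies in $[0,1]$. Two points with $\|u-u'\|_\infty\ge2h_j$ use disjoint sets of coefficients.

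For each $t$ and $a$, let $\xi_{ta}$ be a vector of $m$ fields of level $j_{ta}$. For each $a$, let $\zeta_a$ be a scalar field of level $\ell$. All fields are independent. Write $\omega$ for all their coefficients and $E_0$ for expectation over $\omega$.

**Step 2. The law of the indices and the prior.** Let $\Pi$ be the $m\times m$ matrix with unit diagonal and all other entries $\rho$. Let $\mathcal N_\rho$ be the centered Gaussian law of $(\xi_1,\dots,\xi_m)\in(\mathbb R^m)^m$ with $E\xi_a\xi_b^T=\Pi_{ab}I$. With $H_{\nu_a}$ ranging over the orthonormal Hermite polynomials on $\mathbb R^m$ of degree at most $Q$, define

$$M(\xi_1,\dots,\xi_m)=\sum_\nu c_\nu\prod_aH_{\nu_a}(\xi_a),\qquad c_\nu=\int\prod_aH_{\nu_a}(\xi_a)\,d\mathcal N_\rho.$$

Here $c_0=1$, and $c_\nu=0$ if exactly one $\nu_a$ is nonzero. For $\nu\ne0$, $c_\nu$ is a polynomial in $\rho$ that vanishes at zero, so $|c_\nu|\le C\rho$. For small $\rho_0$, it follows that $|M-1|\le C\rho\le1/2$ on the range of the fields.

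For every polynomial $g$ of degree at most $Q$ in $(\xi_b)_{b\ne a}$,

$$E_{\mathcal N_0}(gM\mid\xi_a)=E_{\mathcal N_\rho}(g\mid\xi_a). \tag{10}$$

Indeed, both sides are polynomials in $\xi_a$ of degree at most $Q$, and they have the same Hermite coefficients.

Given $\omega$, the indices $\mathbf u=(u_1,\dots,u_m)$ of each group have density $f/Z$, where

$$f(\mathbf u)=\prod_tM_t(\mathbf u),\qquad M_t(\mathbf u)=M(\xi_{t1}(u_1),\dots,\xi_{tm}(u_m)),\qquad Z=\int f.$$

We have $E_0M_t(\mathbf u)=1$. Hence $E_0Z=1$ and $E_0Z^n\ge1$. Under both hypotheses, the prior $\pi$ has density $Z^n/E_0Z^n$ with respect to the original law of $\omega$.

We next control $Z$. For an array $\nu=(\nu_t)_t$ of Hermite indices, let $|\nu|$ be the number of nonzero entries. Put

$$X_a(\nu)=\int\prod_tH_{\nu_t}(\xi_{ta}(u))\,du,\qquad T_a=\sum_{\nu\ne0}\varrho^{|\nu|}|X_a(\nu)|,\qquad T=\sum_aT_a,$$

where $\varrho=(C\rho)^{1/m}\le1$.

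Expand the product defining $f$. Each term selects one array $\nu^{(a)}$ for each member, and its coefficient is at most $\prod_a\varrho^{|\nu^{(a)}|}$ in absolute value. Terms with exactly one nonzero array vanish. Therefore

$$|Z-1|\le\prod_a(1+T_a)-1-T\le e^T-1-T,\qquad Z\le e^T-T\le e^{T^2}. \tag{11}$$

Fix $\nu\ne0$. Among the layers with $\nu_t\ne0$, choose one whose level $j=j_{ta}$ is largest. Given the other layers, $X_a(\nu)$ has mean zero. It depends on at most $Ch_j^{-d}$ independent coefficient vectors, and changing one of them changes it by at most $C^{|\nu|}h_j^d$. By the bounded differences inequality (Boucheron et al., 2013), its sub-Gaussian norm is at most $C^{|\nu|}h_j^{d/2}$.

By (9), the sum of $(C\varrho)^{|\nu|}$ over arrays supported on $\{t:j_{ta}\le j\}$ is at most

$$(1+C\varrho)^{C(j+1)}\le2^{(j+1)/4} \tag{12}$$

when $\rho_0$ is small. Thus $T$ has sub-Gaussian norm at most $C\sum_j2^{j/4}h_j^{d/2}\le C(An)^{-1/2}$. For large $A$ we obtain

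$$E_0e^{2nT^2}\le1.01,\qquad1\le E_0Z^n\le1.01,\qquad\pi(T>n^{-1/3})\le1.01\,e^{-n^{1/3}}. \tag{13}$$

The same expansion and (12) show that the integral of $f$ over all indices but one differs from 1 by at most $2^{(\ell+1)/4}(e^T-1)$. By (6), $2^\ell\le Cn$. So for large $n$, every marginal density of $f/Z$ is at most 2 on the event $T\le n^{-1/3}$.

Finally, let $\mathcal H=\int(f/Z)\log(f/Z)\ge0$. Independence of the layers and $E_0(Z\log Z)\ge0$ give

$$E_0(Z\mathcal H)\le\sum_t\int E_0(M_t\log M_t)\le\sum_t\int E_0(M_t-1)^2\le C\ell\rho^2.$$

For finite $\kappa$, the Cauchy–Schwarz and Markov inequalities, with (11) and (13), give

$$\pi(\mathcal H>\kappa/2)\le(E_0Z^{2n-1})^{1/2}\{2E_0(Z\mathcal H)/\kappa\}^{1/2}\le C\rho_0\le0.05. \tag{14}$$

**Step 3. The two hypotheses.** The last $q-1$ coordinates of each $z_a$ are independent standard normal variables and play no further role. Write $z\in\mathbb R^m$ for the vector of first coordinates, and $\zeta=(\zeta_a(u_a))_a$. Put $S=I-\Delta W$ and $J^T=-(\Delta/\tau)(I+S)^{-1}W$. Then $\|J\|\le C\rho\ell\sigma_0=o(\rho)$. Under both hypotheses let

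$$z=J\zeta+(I-JJ^T)^{1/2}\varepsilon^*,$$

where $\varepsilon^*\sim N(0,I)$ is drawn independently for each group.

Under hypothesis $\iota\in\{0,1\}$, set $\lambda=\iota\Delta$ and let the nonparametric term of member $a$ be

$$g_a^\iota(u)=\sum_t\big[(\Gamma_t^\iota)^{1/2}\xi_{ta}(u)\big]_a+(2\iota-1)\tau\zeta_a(u). \tag{15}$$

The matrix $\Gamma_t^0$ is diagonal. Its $a$th entry is $\sigma_{j_{ta}}^2$ if $a$ is active in $t$, and $\tau^2$ otherwise. Write

$$\Gamma^\iota=\sum_t\Gamma_t^\iota,\qquad\Gamma^\iota_{[aj]}=\sum_{t:j_{ta}=j}\Gamma_t^\iota.$$

Note that $\|\Gamma^0\|\le C\sigma_0^2$.

To define $\Gamma_t^1$, put

$$\Omega=\Delta^2WW^T+\tau^2(SS^T-I)+\Delta\tau(WJS^T+SJ^TW^T)=O(\sigma_0^2\Delta).$$

With $\circ$ denoting the entrywise product, define the symmetric matrix $F$ by

$$\Pi\circ F=S(I+\Gamma^0)S^T-(I+\Gamma^0)+\Omega. \tag{16}$$

Its off-diagonal entries are $O(\theta)$. Its diagonal entries are $O(\sigma_0^2\Delta)$, because $W$ has zero diagonal.

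Let $D_a$ be the diagonal matrix formed from the $a$th column of $\Pi$, and put $S_a=D_a^{-1}SD_a=I+O(\theta)$. For $j<\ell$ set

$$F_{[aj]}=S_a\Gamma^0_{[aj]}S_a^T-\Gamma^0_{[aj]}=O(\sigma_0^2\theta),\qquad F^*=F-\sum_a\sum_{j<\ell}F_{[aj]}.$$

Now define $\Gamma_t^1-\Gamma_t^0$ as follows.

- In a chain layer of $\{a,b\}$, its $(a,b)$ and $(b,a)$ entries equal $F^*_{ab}$ times the sign of the layer. Its other entries vanish.
- In the correction layer $(a,j)$, it equals $F_{[aj]}$.
- In the terminal layer, it equals the diagonal part of $F^*$.

The two properties of the signs in Step 1 give

$$\Gamma^1=\Gamma^0+F,\qquad D_a\Gamma^1_{[aj]}D_a=SD_a\Gamma^0_{[aj]}D_aS^T\quad(j<\ell). \tag{17}$$

In every layer $\|\Gamma_t^1-\Gamma_t^0\|\le C\theta$. In a chain layer, $|F^*_{ab}|\le C\theta\le\sigma_{j_{ta}}\sigma_{j_{tb}}$ for small $c_1$. In the other layers the perturbation is $O(\ell\sigma_0^2\theta)$, and (6) gives

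$$\ell\sigma_0^2\theta/\tau^2\le\ell^3\sigma_0^2B^{\gamma\ell}\le C\ell^3n^{-\gamma}\to0.$$

Hence $0\preceq\Gamma_t^1\preceq2\Gamma_t^0$ for large $n$, and (15) is well defined.

The $a$th row of $(\Gamma_t^\iota)^{1/2}$ has squared norm $(\Gamma_t^\iota)_{aa}$. The coefficients of the level-$j$ fields in (15) therefore have norms summing to at most $C\sigma_j$. Since $0<s<1$, we get $|g_a^\iota|\le C\eta$ and

$$|g_a^\iota(u)-g_a^\iota(u')|\le C\sum_j\sigma_j\min(1,\|u-u'\|/h_j)\le C\eta\|u-u'\|^s.$$

Map the $a$th copy of the cube affinely onto $[(a-1)/m,(2a-1)/(2m)]\times[0,1]^{d-1}$. These slabs are separated, so the $g_a^\iota$ define one function on their union with Hölder norm at most $C\eta$. Extend it to a function $g^\iota$ on $[0,1]^d$ with the same bound, and put $\alpha=x_0g^\iota$. For small $\eta$, A.5 holds.

Conditions A.1, A.2, A.4 and the restrictions defining $\mathcal P_0(\kappa)$ hold for large $n$. If $T\le n^{-1/3}$, the marginal densities are at most $4m$, so A.3 holds. The quantity $\mathcal I$ is at most the divergence of $P_v$ from any product law. Comparing with uniform indices on the slabs and standard normal $z$ gives $\mathcal I\le\mathcal H+C\|J\|^2$. Since $\rho^2\le\kappa$, A.6 holds for large $n$ when $\mathcal H\le\kappa/2$.

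By (13) and (14), both models belong to $\mathcal P_0(\kappa)$ with prior probability at least $0.9$.

**Step 4. The graph of close indices.** We return to the unit-cube coordinates. Let $U$ denote all the indices. In this step they are independent and uniform.

Join groups $i\ne k$ by a *level-$j$ edge of color $a$* if $\|u_{ia}-u_{ka}\|_\infty<2h_j$. Given one endpoint, this has probability at most $4^d/(AnB^j)$. These bounds multiply over any set of edges in which each color forms a forest. Put $\epsilon_0=m4^d/A$.

Call a path or cycle *mixed* if it uses at least two colors. Two parallel edges count as a cycle. Let $\mathcal G$ be the event that the level-0 graph has no mixed simple cycle and no component with more than $\log n$ groups.

The expected number of mixed simple cycles is at most $\sum_{r\ge2}\epsilon_0^r$. By Cayley's formula, the expected number of connected sets of $r$ groups is at most

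$$\binom nr r^{r-2}(\epsilon_0/n)^{r-1}\le en(e\epsilon_0)^{r-1}.$$

Taking $r=\lceil\log n\rceil$ shows that $P(\mathcal G)\ge0.99$ for large $A$ and $n$.

The graph of layer $t$ has the level-$j_{ta}$ edges of each color $a$. It is a subgraph of the level-0 graph. In any of these graphs, an *$a$-cluster* is a connected component for color $a$, including singletons. The *incidence graph* joins each group to its $m$ clusters.

On $\mathcal G$, every incidence graph is a forest. A cycle in it would give simple paths in distinct clusters that join to form a closed trail. The trail would contain a simple cycle that lies in no single cluster, and that cycle would be mixed.

Let $n_{ik}$ be the number of layers in which $i$ and $k$ are connected but share no cluster. We claim that

$$E(n_{ik}^21_{\mathcal G})\le C\ell/(nB^\ell). \tag{18}$$

On $\mathcal G$, split any simple path from $i$ to $k$ into maximal segments of one color. The segments trace a walk without backtracking in the level-0 incidence forest, which must be the unique path from $i$ to $k$ there. Thus all simple paths from $i$ to $k$ have the same segment colors and endpoints.

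If $n_{ik}>0$, there are at least two segments. Let the first two have colors $a\ne b$. Let $j,j'\le\ell$ be the largest levels at which their respective endpoints are connected in these colors. Every layer counted by $n_{ik}$ has $j_{ta}\le j$ and $j_{tb}\le j'$. By (9), $n_{ik}\le C(j+j'-\ell+2)_+$.

The clusters along the incidence path meet only at segment endpoints. There is therefore a simple path from $i$ to $k$ that contains a level-$j$ edge and a different level-$j'$ edge. For given $j,j'$, this has probability at most

$$\sum_{r\ge2}r^2n^{r-1}(\epsilon_0/n)^rB^{-j-j'}\le Cn^{-1}B^{-j-j'}.$$

Since $\sum_{j,j'\le\ell}(j+j'-\ell+2)_+^2B^{-j-j'}\le C\ell B^{-\ell}$, (18) follows.

**Step 5. Gaussian approximation given the indices.** Under either mixture, $(\omega,U)$ has density

$$\prod_t\prod_iM_t(\mathbf u_i)\big/E_0Z^n \tag{19}$$

with respect to the original law of $\omega$ and the uniform law of $U$. Fix $U\in\mathcal G$ and a layer $t$, and abbreviate $\xi_{ta}(u_{ia})$ to $\xi_{ia}$.

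We compare two measures for the array $(\xi_{ia})$. The first is its original law weighted by $\prod_iM_t(\mathbf u_i)$. The second uses standard normal coefficients and replaces $M$ by $d\mathcal N_\rho/d\mathcal N_0$.

The second is a centered Gaussian probability law. To generate it, root each incidence tree at any cluster and draw that cluster's Gaussian values. Moving away from the root, complete each group from its one known value using $\mathcal N_\rho$. Complete each new cluster from its one known value using the Gaussian field law.

The two measures give the same integral to every polynomial of degree at most $Q$. To see this, remove the factors $M$ in order of decreasing depth of their groups. When group $i$ is reached, with parent cluster of color $a$, its child clusters occur in no other remaining factor. The integrand has degree at most $2Q$ in each coefficient used by these clusters, so those coefficients may be taken Gaussian. Condition on $(\xi_{ib})_{b\ne a}$ and apply (10). Under both measures, this removes the factor and the child clusters and leaves the same polynomial, with no increase in degree. At the end only root clusters remain, and their moments agree.

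In particular, the first measure has total mass one. By (19), the mixture density of $U$ on $\mathcal G$ equals $1/E_0Z^n\in[1/1.01,1]$. Thus $\mathcal G$ has mixture probability at least $0.98$. Given $U\in\mathcal G$, the field values are independent across layers and across level-0 components. The fields $\zeta_a$ keep their original law and are independent of the rest.

We now replace all field values by their Gaussian versions. The vectors $(I-JJ^T)^{-1/2}z_i$ and $(I-\iota\Delta W)y_i-z_i$ together form a standard normal vector plus at most $Cn\ell$ independent pieces. There is one piece for each component and layer, and one for each component's values of $\zeta$. In both versions, the norm of each piece has $(Q+1)$th moment at most $C(\ell\sigma_0\sqrt{\log n})^{Q+1}$.

For any Borel set, its probability under $N(w,I)$ has $(Q+1)$th derivative at most $\sqrt{(Q+1)!}$ in absolute value along every unit direction of $w$. Replace the pieces one at a time and use Taylor's formula, in which all terms up to order $Q$ agree. The total variation error is at most

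$$Cn\ell(\ell\sigma_0\sqrt{\log n})^{Q+1}\to0, \tag{20}$$

because $\gamma(Q+1)>1$.

It remains to record the Gaussian covariances. Each step in generating the Gaussian array is a linear regression on one known value. Correlations therefore multiply along the incidence path, with a factor $\rho$ for a change of member within a group and a factor $\psi_{j_{ta}}$ for a passage through an $a$-cluster.

Let $V_{ti}\in\mathbb R^m$ be the contribution of layer $t$ to (15) in group $i$. Then $\mathrm{Cov}(V_{ti})=\Pi\circ\Gamma_t^\iota$, and for $i\ne k$,

$$\mathrm{Cov}(V_{ti},V_{tk})=\sum_a\psi_{j_{ta}}(u_{ia},u_{ka})D_a\Gamma_t^\iota D_a+\Gamma_t^\iota\circ\Pi_t^{ik}. \tag{21}$$

Here $\Pi_t^{ik}$ does not depend on $\iota$, and it vanishes unless $t$ is counted by $n_{ik}$. Its entries lie in $[0,\rho]$, because a path through two clusters changes member at an intermediate group.

**Step 6. Comparison of the two hypotheses.** Under both hypotheses, apply the same invertible transformation $(z_i,y_i)\mapsto(z_i,Y_i)$, where $Y_i=Sy_i-z_i$. Write $V_i=\sum_tV_{ti}$ and $Y_i=Y_i'+Y_i''$, with

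$$(Y_i',Y_i'')=\begin{cases}\big(S(V_i+\varepsilon_i),\ -\Delta Wz_i-\tau S\zeta_i\big),&\iota=0,\\ \big(V_i+\varepsilon_i,\ \tau\zeta_i\big),&\iota=1.\end{cases}$$

Here $\zeta_i=(\zeta_a(u_{ia}))_a$. Given $U$, the array $Y'$ is independent of $(z,Y'')$. Let $\Sigma^\iota$ be the covariance matrix of the centered Gaussian version of $(z,Y)$.

*Blocks within a group agree exactly.* Under both hypotheses $\mathrm{Cov}(z_i)=I$. The two values of $\mathrm{Cov}(Y_i,z_i)$ are $-\Delta W-\tau SJ^T$ and $\tau J^T$, which are equal by the definition of $J$. The two values of $\mathrm{Cov}(Y_i)$ are

$$S(I+\Gamma^0)S^T+\tau^2I+\Omega\qquad\text{and}\qquad I+\Pi\circ\Gamma^1+\tau^2I.$$

These are equal by (16) and (17).

*Blocks between groups rarely differ.* Let $I_{ik}$ indicate that $i$ and $k$ are joined by a level-$\ell$ edge. The cross-covariances of $(z,Y'')$ vanish unless $I_{ik}=1$. Since $\tau J=O(\Delta)$ and $S=I+O(\Delta)$, they differ between the hypotheses by $O(\Delta)I_{ik}$.

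For $Y'$, the first term of (21) contributes the difference

$$\sum_a\sum_{j\le\ell}\psi_j(u_{ia},u_{ka})\mathcal D_{aj},\qquad\mathcal D_{aj}=D_a\Gamma^1_{[aj]}D_a-SD_a\Gamma^0_{[aj]}D_aS^T.$$

By (17), $\mathcal D_{aj}=0$ for $j<\ell$. Hence

$$\mathcal D_{a\ell}=\sum_{j\le\ell}\mathcal D_{aj}=D_aFD_a+O(\Delta)=O(\Delta),$$

because each off-diagonal entry of $F$ is multiplied by at least one factor $\rho$. This contribution is also $O(\Delta)I_{ik}$.

For each of $n_{ik}$ layers, the second term of (21) contributes

$$\Gamma_t^1\circ\Pi_t^{ik}-S(\Gamma_t^0\circ\Pi_t^{ik})S^T=O(\rho\theta)+O(\Delta)=O(\Delta).$$

Under uniform $U$ we have $EI_{ik}\le C/(nB^\ell)$. Combining these bounds with (18) and (5) gives

$$E\big(1_{\mathcal G}\|\Sigma^1-\Sigma^0\|_F^2\big)\le C\Delta^2\sum_{i\ne k}E\{1_{\mathcal G}(I_{ik}+n_{ik}^2)\}\le C\Delta^2\frac{n\ell}{B^\ell}\le Cc_1^2. \tag{22}$$

For large $n$, $\Sigma^1\succeq I/2$. The formula for the divergence between Gaussian laws and Pinsker's inequality then bound their total variation distance by $C\|\Sigma^1-\Sigma^0\|_F$.

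The two mixtures give $U$ the same law. This law has density at most one on $\mathcal G$ and mass at most $0.02$ outside it. By (20) and (22), the total variation distance between the mixtures is at most $0.02+Cc_1+o(1)$. This is at most $0.1$ for small $c_1$ and large $n$.

Consequently, every estimator errs by at least $\Delta/2$ with probability at least $0.45$ under one of the two mixtures. Models outside $\mathcal P_0(\kappa)$ have prior mass at most $0.1$. Some model in $\mathcal P_0(\kappa)$ therefore has error probability at least $0.35$. Since $\Delta\asymp c_1r_n$, the theorem follows. ∎
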